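# Semi-Definite Programming Colors 2-Colorable Hypergraphs of Dimension 3 with $o(N^{1/6})$ Colors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized polynomial-time algorithm that colors every 2-colorable hypergraph with $N$ vertices and hyperedges of size 2 or 3 using $O(N^{0.1664})$ colors. The best previous bound was $\tilde O(N^{1/5})$. The algorithm uses only the standard semi-definite relaxation, and it applies whenever this relaxation is feasible for two colors. The gain comes from an entropy analysis of Gaussian threshold rounding.

**Résumé.** Nous donnons un algorithme probabiliste polynomial qui colorie avec $O(N^{0{,}1664})$ couleurs tout hypergraphe 2-coloriable à $N$ sommets dont les hyperarêtes sont de taille 2 ou 3. La meilleure borne connue était $\tilde O(N^{1/5})$. Le gain provient d'une analyse entropique de l'arrondi gaussien de la relaxation semi-définie usuelle.

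**Keywords:** Semidefinite programming, hypergraph coloring, approximation algorithms, randomized rounding, entropy.

## 1. Introduction

In frequency assignment, some exclusion constraints involve more than two networks: any two of them may share a resource, but all of them together may not. Such constraints form a hypergraph, and an admissible assignment is a coloring of its vertices with no monochromatic hyperedge. The largest size of a hyperedge is called the *dimension*. A set of vertices containing no hyperedge is called *stable*.

Meurdesoif and Rottembourg [16] met this problem when assigning frequency hopsets, and they extended to it the rounding of Karger, Motwani and Sudan [11]. Consider a hypergraph with $N$ vertices, dimension $Q$, mean degree at most $\Delta$ and semi-definite chromatic number $k$. Their Theorem 4 gives a stable set of expected size $N\Delta^{-\theta}$, up to logarithmic factors, where
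$$\theta=\frac{(Q^2-2Q+2)k-Q^2}{2(Q-1)k}.$$
On $Q$-uniform hypergraphs, plain random sampling has exponent $1/(Q-1)$, and $\theta$ is smaller exactly when $k(Q-2)<Q$. For $Q\ge3$ and integer $k\ge2$, this leaves the single case $Q=3$, $k=2$, which is the subject of this paper. There $\theta=1/8$. As $\Delta$ can be of order $N^2$, the guarantee in terms of $N$ is $\tilde O(N^{1/4})$ colors. The best known guarantee, due to Krivelevich, Nathaniel and Sudakov [12], is $\tilde O(N^{1/5})$.

We show that for $Q=3$ and $k=2$, with no restriction on degrees, **$O(N^{0.1664})$ colors can be achieved in randomized polynomial time**. The exponent is below $1/6$.

The earlier analyses charge every hyperedge separately for the risk of being captured by the rounding. We study instead what a failure of the rounding would imply. Take a captured hyperedge, keep two of its vertices, and exchange the third for another vertex completing the same pair. If the rounding fails, this exchange can be steered by a Gaussian vector and still keep much entropy. We show that $N$ vertices are too few to allow both.

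Section 2 reviews the known bounds. Section 3 gives the relaxation and the two rounding procedures. Section 4 proves two entropy inequalities, and Section 5 uses them to show that one of the procedures must succeed.

## 2. Complexity and approximability results

Coloring a 2-colorable 3-uniform hypergraph with any constant number of colors is NP-hard [9]. Bhangale *et al.* [6] recently proved quasi-NP-hardness for $(\log N)^{\Omega(1)}$ colors.

On the algorithmic side, Alon *et al.* [1] and Chen and Frieze [7] obtained $\tilde O(N^{2/9})$ colors. Krivelevich and Sudakov [13] lowered the exponent to $9/41$, and Krivelevich *et al.* [12] to $1/5$. The last bound dates from 2001 and is still quoted as the best one in [6].

For 3-colorable graphs, the study of a failed rounding goes back to Arora, Chlamtáč and Charikar [3], from whom we take the deletion of a maximal matching. Their method composes Gaussian covers along walks. It was strengthened in [4], then in [2, 15, 17], and Deguchi *et al.* [8] reached $O(N^{0.1537})$ colors. Our Lemma 2 is an entropic relative of the iterated compositions of [8, 15, 17], which rest on Ehrhard's inequality. It has an additional term for the entropy left after a step, and our proof depends on this term. No result on graph coloring is used below.

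## 3. Semi-definite programming model and primalization

### 3.1. Formulation

From now on, all hyperedges have size 2 or 3. For $k=2$, the constraints of the relaxation in [16] ask for unit vectors $u_i$, one for each vertex, such that
$$\Big|\sum_{i\in e}u_i\Big|\le |e|-2\qquad\text{for every hyperedge } e. \tag{1}$$
A 2-coloring gives a solution with $u_i=\pm1$. If (1) is feasible, we can compute in polynomial time unit vectors of $\mathbb R^d$, $d\le N$, satisfying it up to an additive error $1/N$. As usual, we describe the rounding with real arithmetic and exact Gaussian samples.

The algorithm repeatedly removes a stable set. Until Theorem 2 we therefore consider an induced subhypergraph on $n\le N$ vertices, whose vectors satisfy
$$\Big|\sum_{i\in e}u_i\Big|\le |e|-2+\frac1n. \tag{2}$$
We suppose that $n$ exceeds an absolute constant. The symbol $o(1)$ denotes a quantity bounded by a function of $n$ alone that tends to 0. We set
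$$L=6.01,\qquad c=\sqrt{\frac{2\ln n}{L}},\qquad s=ne^{-c^2/2}=n^{1-1/L}.$$
We write $\mathcal N$ for the upper tail of the standard normal law, so that $\mathcal N(c)\ge e^{-c^2/2}/(3c)$.

### 3.2. Probabilistic primalization procedures

For $o=\pm u_i$, the *cap* with center $o$ is
$$C(o)=\{j:\ o\cdot u_j\ge 1/3-1/n\}.$$
There are at most $2n$ caps. They play the part of the neighborhoods in Wigderson's algorithm [19]. The use of the threshold $1/3$ for this purpose comes from [12].

**Proposition 1.** *In any cap $C$ we can sample, in polynomial time, a stable set of expected size at least $|C|/50-o(1)$.*

*Proof.* Let $o$ be the center, and let $\perp$ denote projection orthogonally to $o$. By (2), $C$ contains no hyperedge of size 2. If it contains a hyperedge $e$ of size 3, then
$$\Big|\sum_{j\in e}u_j^\perp\Big|^2\le(1+1/n)^2-(1-3/n)^2\le 8/n.$$
Moreover, each $j\in e$ has $o\cdot u_j\le1/3+3/n$, hence $|u_j^\perp|\ge1/2$.

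Draw a standard Gaussian vector $g$. Keep the vertices of $C$ that lie in no hyperedge inside $C$, and also those with $g\cdot u_j^\perp\ge1$. Each vertex is kept with probability at least $\mathcal N(2)>1/50$. Each hyperedge is kept entirely with probability at most $e^{-9n/16}$. Delete the vertices of the hyperedges that were kept. □

The second procedure draws a standard Gaussian vector $g$ and *captures* the vertices with $g\cdot u_i\ge c$. It builds greedily, in a fixed order, a maximal family $\mathcal M(g)$ of disjoint captured hyperedges of size 3. It deletes their vertices, as well as those of all captured hyperedges of size 2. The remaining captured vertices form a stable set.

**Proposition 2.** *If $\mathbb E|\mathcal M|\le n\mathcal N(c)/6$, this stable set has expected size at least $s/(6c)-o(1)$.*

*Proof.* On average $n\mathcal N(c)$ vertices are captured, and at most half as many lie in $\mathcal M$. By (2), a hyperedge of size 2 is captured with probability at most $e^{-2c^2n^2}$. □

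It remains to prove that the hypothesis of Proposition 2 holds when all caps are small.

## 4. Entropy and Gaussian couplings

All entropies $H$, mutual informations $I$ and relative entropies are computed with natural logarithms and **then multiplied by $2/c^2$**. A choice among $n$ objects thus has entropy at most $L$, and a choice among $s$ objects at most $L-1$.

Processes are indexed by $t\in[0,1]$ and take values in $\mathbb R^d$. We use the inner product
$$\langle f,f'\rangle=c^{-2}\,\mathbb E\int_0^1 f_t\cdot f'_t\,dt$$
and its norm $\|\cdot\|$. A random vector is identified with a process constant in time.

Let $U$ be a random variable with finitely many values. For a random vector or process $Y$, let $D(Y\mid U)$ be the mean relative entropy of the law of $Y$ given $U$ with respect to the standard Gaussian or Wiener measure. The chain rule gives
$$D(Y\mid U,U')-D(Y\mid U)=I(U';Y\mid U)\le H(U'\mid U). \tag{3}$$

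We need Föllmer's representation of relative entropy [10, 14], applied conditionally on $U$.

**Lemma 1** ([10, 14]). *Let $Y$ be a continuous process with $Y_0=0$, and let $\mathcal F_t$ be generated by $U$ and $Y_{\le t}$.*

(a) *If $D(Y\mid U)<\infty$, there is an $\mathcal F$-adapted process $b$ such that $Y_t-\int_0^t b$ is an $\mathcal F$-Brownian motion and $\|b\|^2=D(Y\mid U)$.*

(b) *Suppose that $Y_t-\int_0^t b'$ is a Brownian motion for a larger filtration to which $b'$ is adapted, and that $\|b'\|<\infty$. Then $D(Y\mid U)\le\|b'\|^2$ and $b_t=\mathbb E[b'_t\mid\mathcal F_t]$.*

The last identity follows from the uniqueness of the semimartingale decomposition. We call $b$ the *drift* of $Y$ given $U$, and $Y-\int b$ its *innovation*. The innovation is independent of $U$.

For random vertices $v$ and $v'$, we always write $x=cu_v$ and $x'=cu_{v'}$.

**Lemma 2.** *Let $v,v'$ be random vertices with the same law, and let $W$ be a Brownian motion independent of $v$, all defined on one probability space. Put*
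$$\Lambda=H(v'\mid v,W),\qquad \omega=c^{-2}\,\mathbb E[W_1\cdot(x-x')],\qquad y_t=\mathbb E[x'\mid v,W_{\le t}].$$
*Then $\|x-y\|^2+\|x'-y\|^2=\|x-x'\|^2$, and for every $\gamma>0$,*
$$H(v)\ \ge\ \Lambda+2\gamma\omega-\gamma^2\|x-y\|^2, \tag{4}$$
$$H(v'\mid v)\ \ge\ \Lambda+2\gamma\omega-\gamma^2\|x'-y\|^2. \tag{5}$$

*Proof.* The process $x-y$ is adapted to $(v,W)$, and $x'-y$ is orthogonal to all such processes. This gives the identity.

For (5), let $b$ be the drift of $W$ given $(v,v')$. By (3), $\|b\|^2=H(v'\mid v)-\Lambda$. The drift of $W$ given $v$ is zero, so $\langle b,y\rangle=0$ by Lemma 1(b). Since $\mathbb E[W_1\cdot x]=0$, we get $\omega=-\langle b,x'-y\rangle$. Expanding $\|b+\gamma(x'-y)\|^2\ge0$ gives (5).

For (4), consider all couplings of a Brownian motion $Y$ with a vertex having the law of $v$, and the functional
$$F(v,Y)=H(v\mid Y)-2\gamma c^{-2}\,\mathbb E[Y_1\cdot x].$$
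It is bounded on these couplings. Take any one of them, and let $b$ and $\widetilde W$ be the drift and the innovation of $Y$ given $v$. Then $\|b\|^2=H(v)-H(v\mid Y)$, and $(v,\widetilde W)$ has the law of $(v,W)$.

Using fresh randomness, draw $v'$ from its conditional law given $(v,W)$, evaluated at $(v,\widetilde W)$. Then $(v',Y)$ is again an admissible coupling, and
$$H(v'\mid Y)\ge H(v'\mid v,Y)=\Lambda.$$
The increments of $\widetilde W$ after time $t$ are independent of $(v,Y_{\le t})$, so $\mathbb E[x'\mid v,Y_{\le t}]=y_t$. Hence
$$c^{-2}\,\mathbb E[Y_1\cdot(x-x')]=\omega+\langle b,x-y\rangle,$$
and therefore
$$\begin{aligned}F(v',Y)-F(v,Y)&\ge\Lambda-H(v)+\|b\|^2+2\gamma\omega+2\gamma\langle b,x-y\rangle\\&\ge\Lambda-H(v)+2\gamma\omega-\gamma^2\|x-y\|^2.\end{aligned}$$
The last expression does not depend on the coupling. Since $F$ is bounded, it cannot be positive. □

## 5. Analysis of the primalization

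Until the end of the proof of Theorem 1, we assume that both procedures fail, in the following sense:
$$\text{every cap has at most } s \text{ vertices, and }\ \mathbb E|\mathcal M|>n\mathcal N(c)/6. \tag{$\mathcal H$}$$

### 5.1. A random captured hyperedge

By (2), the three inner products within a hyperedge of size 3 add up to at most $-1+3/(2n)$. We can therefore order each such hyperedge as $(v,v_1,v_2)$ with $v_2\in C(-u_{v_1})$. We fix this order and call $v$ the *apex*.

**Lemma 3.** *There are a random hyperedge $e=(v,v_1,v_2)$, a random vector $g$, and a function $R$ of $e$ that determines $(v_1,v_2)$, with the following properties. Put*
$$z=c\sum_{i\in e}u_i,\qquad m=\mathbb E[x\mid R],\qquad \nu=\|x-m\|^2,$$
*and let $v'$ be a conditionally independent copy of $v$ given $R$. Then:*

(i) *$g\cdot z\ge3c^2$;*

(ii) *$D(g-x\mid v)=o(1)$;*

(iii) *$D(g\mid R)\le L+o(1)$;*

(iv) *either $H(v'\mid v)\le L-0.99+o(1)$, or $\nu\ge0.66$.*

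*Proof.* Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. Give $(e,g)$ the density $\mathbf 1\{e\in\mathcal M(g)\}\varphi(g)/\mathbb E|\mathcal M|$. Then (i) holds.

We construct $R$ by a variance-decrement argument, in the spirit of [5]. Let $\delta=10^{-8}$ and start from $R=(v_1,v_2)$. Let $\bar u$ and $\Sigma$ be the mean and covariance of $u_v$ given $R$, and let $\lambda$ be the largest eigenvalue of $\Sigma$.

If $\mathbb E\lambda>\delta$, cut $[-1,1]$ into intervals of length $\sqrt\delta$. Append to $R$ the interval containing the coordinate of $u_v$ along a top unit eigenvector of $\Sigma$. The conditional variance in that direction becomes at most $\delta/4$, so $\mathbb E\operatorname{tr}\Sigma$ decreases by at least $3\delta/4$. After at most $4/(3\delta)$ rounds we have $\mathbb E\lambda\le\delta$. Each pair $(v_1,v_2)$ then corresponds to $O(1)$ values of $R$.

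One of the events $|\bar u|^2\ge0.34$ and $|\bar u|^2<0.34$ has probability at least $1/2$. We condition on it from now on. This leaves the laws given $R$ unchanged, and now $\mathbb E\lambda\le2\delta$.

In the second case, $\nu=\mathbb E(1-|\bar u|^2)\ge0.66$. In the first case, given $R$, the product $u_v\cdot u_{v'}$ has mean at least $0.34$ and variance $2\bar u^T\Sigma\bar u+\operatorname{tr}\Sigma^2\le3\lambda$. By Chebyshev's inequality,
$$\mathbb P\big(v'\notin C(u_v)\big)\le150^2\cdot6\delta<0.01.$$
Hence $H(v'\mid v)\le0.99(L-1)+0.01L+o(1)$. This proves (iv).

For fixed $g$, a vertex lies in at most one member of $\mathcal M(g)$. So the density of $(v,g)$ at $(i,g)$, and likewise that of $(v_1,g)$, is at most
$$\frac{12}{\mathcal N(c)}\,\mathbf 1\{g\cdot u_i\ge c\}\,\frac{\varphi(g)}n\ \le\ 36c\,\frac{\varphi(g-cu_i)}n.$$
By the chain rule for relative entropy, the right-hand bound gives $D(g-x\mid v)\le2c^{-2}\ln(36c)$, which is (ii). The left-hand bound gives $D(g\mid v_1)\le1+o(1)$. Given $v_1$, the variable $R$ takes $O(s)$ values, because $v_2\in C(-u_{v_1})$. Now (iii) follows from (3). □

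### 5.2. Exchanging the apex

Let $G_t$ be $tg$ plus an independent Brownian bridge. Then $G_1=g$, and $D(G\mid U)=D(g\mid U)$ for every function $U$ of $e$. The pair $(R,v)$ determines $e$, so $D(G\mid e)\le2L+o(1)$ by (3).

Let $a,a^R,a^v$ be the drifts of $G$ given $e,R,v$ respectively, and let $W^e,W^R,W^v$ be the innovations. By Lemma 1(b), $a^R$ and $a^v$ are the orthogonal projections of $a$ on the processes adapted to $(R,G)$ and to $(v,G)$. The drift of $G_t-tx$ given $v$ is $a^v-x$, so Lemma 3(ii) gives
$$\|a^v-x\|=o(1). \tag{6}$$

Consider two nested subspaces: the functions of $R$ that are constant in time, and the processes adapted to $(R,G)$. They give orthogonal decompositions $a=a_0+a_1+a_2$ and $z=z_0+z_1+z_2$, where these subscripts index components rather than times. Since $z-x$ is a function of $R$, with $\hat m_t=\mathbb E[x\mid R,G_{\le t}]$ we have
$$\begin{aligned}a_0&=\mathbb E[g\mid R],& a_1&=a^R-a_0,& a_2&=a-a^R,\\ z_0&=\mathbb E[z\mid R],& z_1&=\hat m-m,& z_2&=x-\hat m.\end{aligned}$$
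Let $\bar a=\mathbb E[g\mid e]$, which is the projection of $a$ on the functions of $e$ that are constant in time. Define
$$K_i=\|a_i\|^2,\quad M_i=\|z_i\|^2,\quad A_i=\langle a_i,z_i\rangle,\quad J=\|\bar a-a_0\|^2,\quad\kappa=\|a-\bar a\|^2.$$

**Lemma 4.** *We have $\nu=M_1+M_2$ and $\kappa=K_1+K_2-J$. Moreover,*
$$A_0+A_1+A_2\ge3,\qquad M_0+\nu\le1+o(1),\qquad K_0+K_1\le L+o(1), \tag{7}$$
$$A_i^2\le K_iM_i\quad(i=0,1,2),\qquad (A_1+A_2)^2\le J\nu. \tag{8}$$

*Proof.* The two identities follow from $x-m=z_1+z_2$ and $\|\bar a\|^2=K_0+J$. Since $W^e$ is independent of $e$, we have $\langle a,z\rangle=c^{-2}\mathbb E[g\cdot z]\ge3$. The other parts of (7) are (2) and Lemma 3(iii). Finally, (8) is the Cauchy–Schwarz inequality, because
$$A_1+A_2=\langle a,x-m\rangle=\langle\bar a-a_0,x-m\rangle.\qquad\square$$

We now choose a second apex for the same pair. We use the rule that selects the first one, but feed it with noise negatively correlated with $W^e$.

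**Lemma 5.** *Let $0<\rho<1$. We can construct a conditionally independent copy $v'$ of $v$ given $R$, and a number $X$ with $X^2\le\rho^2\kappa M_1$, such that the quantities of Lemma 2 for $(v,v',W^v)$ satisfy*
$$\Lambda\ge(1-\rho^2)K_2, \tag{9}$$
$$\omega=A_1+(1+\rho)A_2-X-\nu+o(1), \tag{10}$$
$$4\|x-y\|^2\le4\nu+4\rho^2M_1-(A_1+A_2-X-\nu)+\tfrac1{16}(K_0+K_1+K_2-1)+o(1). \tag{11}$$

*Proof.* Take a new independent Brownian motion $W$, and put
$$B=-\rho W^e+\sqrt{1-\rho^2}\,W,\qquad B^\perp=\sqrt{1-\rho^2}\,W^e+\rho W.$$
These are Brownian motions, and $B,B^\perp,e$ are independent. Using fresh randomness, draw $v'$ from the conditional law of $v$ given $(R,W^R)$, evaluated at $(R,B)$. Then $(R,B,v')$ has the law of $(R,W^R,v)$, and $v'$ is independent of $v$ given $R$. In particular,
$$\langle x,x-x'\rangle=\nu,\qquad\|x-x'\|^2=2\nu. \tag{12}$$

We have $W^e=-\rho B+\sqrt{1-\rho^2}\,B^\perp$, with $B^\perp$ independent of $(R,B,v')$. So $(R,v',W^e)$ has the law of $(R,v,Y)$, where
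$$Y_t=-\rho W^R_t+\sqrt{1-\rho^2}\,W_t=B_t-\rho\int_0^ta_2.$$
Here $B$ is a Brownian motion for the filtration of $(e,G,W)$. Lemma 1(b) and (3) therefore give the first of the two relations
$$I(v';W^e\mid R)\le\rho^2K_2,\qquad c^{-2}\,\mathbb E[W^e_1\cdot x']=-\rho\langle a_2,x\rangle=-\rho A_2, \tag{13}$$
and the second holds because $B$ is independent of $x$.

*Entropy.* The law of $v'$ given $(e,G)$ depends only on $(R,W^e)$. Hence
$$\Lambda\ge H(v'\mid e,G)=H(v\mid R)-I(v';W^e\mid R).$$
By (3), $H(v\mid R)\ge\|a\|^2-\|a^R\|^2=K_2$. Together with (13), this proves (9).

*Displacement.* Put $p_t=\mathbb E[x'-m\mid e,G_{\le t}]$, and define $f_t$ by
$$f_t(R,W^R_{\le t})=\mathbb E[x-m\mid R,W^R_{\le t}].$$
This is a conditional expectation of $\hat m_t-m$, and it has mean zero given $R$. Conditioning first on $(e,G_{\le t},W_{\le t})$ and then averaging over $W$, we find
$$p_t=\mathbb E\big[f_t(R,B_{\le t})\mid R,W^e_{\le t}\big].$$
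By Mehler's formula [18], this averaging multiplies the $j$-th Wiener chaos of $f_t(R,\cdot)$ by $(-\rho)^j$. There is no constant term, so
$$\|p\|^2\le\rho^2M_1,\qquad\mathbb E[p_t\mid e]=0. \tag{14}$$

Set $X=\langle a,p\rangle$. By (14), $X=\langle a-\bar a,p\rangle$, so $X^2\le\rho^2\kappa M_1$. Since $a$ is adapted to $(e,G)$,
$$\langle a,x-x'\rangle=\langle a,x-m-p\rangle=A_1+A_2-X.$$
Now $W^v_1=W^e_1+\int_0^1(a-a^v)$. Combining the last identity with (6), (12) and (13) gives (10).

*Mean displacement.* Project on the processes adapted to $(v,W^v)$. The image of $x-m-p$ is $x-y$, and the image of $a-a^v$ is zero. Hence
$$4\|x-y\|^2\le\big\|2(x-m-p)-\tfrac14(a-a^v)\big\|^2.$$
By (6) and (14),
$$\begin{aligned}\|x-m-p\|^2&\le\nu+\rho^2M_1,\\ \langle x-m-p,\,a-a^v\rangle&=A_1+A_2-X-\nu+o(1),\\ \|a-a^v\|^2=\|a\|^2-\|a^v\|^2&=K_0+K_1+K_2-1+o(1).\end{aligned}$$
Expanding the square gives (11). □

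### 5.3. The number of colors

**Theorem 1.** *Let a hypergraph with $n$ vertices and hyperedges of size 2 or 3 be given with unit vectors satisfying (2). If $n$ exceeds an absolute constant, then either some cap has more than $s$ vertices, or $\mathbb E|\mathcal M|\le n\mathcal N(c)/6$.*

*Proof.* Assume $(\mathcal H)$. We treat the two cases of Lemma 3(iv) in turn, and omit additive $o(1)$ terms from the displays. We use (8) in the following form: if $K,M\ge0$ and $A^2\le KM$, then $\lambda K\ge2tA-(t^2/\lambda)M$ for all $\lambda>0$ and all real $t$.

**Case 1: $H(v'\mid v)\le L-0.99+o(1)$.** Take $\rho=3/8$. Add $0.36$ times (4) with $\gamma=8/3$ to $0.64$ times (5) with $\gamma=2$. Both squared norms receive the coefficient $2.56$, and their sum is $2\nu$. Since $H(v)\le L$,
$$L-0.6336\ \ge\ \Lambda+4.48\,\omega-5.12\,\nu.$$
We have $4.48|X|\le1.68\sqrt{\kappa M_1}\le0.49\kappa+1.44M_1$. Substitute (9), (10) and $\kappa=K_1+K_2-J$, and add $1.825L\ge1.825(K_0+K_1)$. This yields
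$$\begin{aligned}2.825L-0.6336\ \ge\ &1.825K_0+1.335K_1+0.369K_2+0.49J\\&+4.48A_1+6.16A_2-9.6\nu-1.44M_1.\end{aligned}$$
By (8),
$$\begin{aligned}1.825K_0&\ge11.68A_0-18.688M_0,& 1.335K_1&\ge4.4A_1-3.63M_1,\\ 0.369K_2&\ge2.72A_2-5.02M_2,& 0.49J&\ge2.8(A_1+A_2)-4\nu.\end{aligned}$$
Hence, by (7),
$$\begin{aligned}2.825L-0.6336&\ge11.68(A_0+A_1+A_2)-18.688M_0-18.67M_1-18.62M_2\\&\ge35.04-18.688=16.352.\end{aligned}$$
The left-hand side equals $16.34465$, a contradiction for large $n$.

**Case 2: $\nu\ge0.66$.** Take $\rho=1/4$. Inequality (4) with $\gamma=2$, together with (9)–(11), gives
$$L\ \ge\ \tfrac1{16}-\tfrac1{16}(K_0+K_1)+\tfrac78K_2+5A_1+6A_2-5X-9\nu-\tfrac14M_1.$$
We have $5|X|\le1.25\sqrt{\kappa M_1}\le0.5\kappa+0.79M_1$. Adding $1.5L\ge1.5(K_0+K_1)$ yields
$$\begin{aligned}2.5L-0.0625\ \ge\ &1.4375K_0+0.9375K_1+0.375K_2+0.5J\\&+5A_1+6A_2-9\nu-1.04M_1.\end{aligned}$$
By (8),
$$\begin{aligned}1.4375K_0&\ge11.2A_0-21.82M_0,& 0.9375K_1&\ge3.6A_1-3.46M_1,\\ 0.375K_2&\ge2.6A_2-4.51M_2,& 0.5J&\ge2.6(A_1+A_2)-3.38\nu.\end{aligned}$$
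Hence, by (7) and $\nu\ge0.66$,
$$\begin{aligned}2.5L-0.0625&\ge11.2(A_0+A_1+A_2)-21.82M_0-16.89\nu\\&\ge33.6-21.82+4.93\nu\ \ge\ 15.03.\end{aligned}$$
The left-hand side equals $14.9625$, again a contradiction for large $n$. □

We can now state the main result.

**Theorem 2.** *There is a randomized polynomial-time algorithm with the following property. Its input is a hypergraph with $N$ vertices and hyperedges of size 2 or 3 for which (1) is feasible, for instance a 2-colorable one. It returns a coloring with no monochromatic hyperedge. With probability at least $1-Ne^{-N/2}$, the number of colors is*
$$O\big(N^{1/6.01}\sqrt{\ln N}\big)=O(N^{0.1664}).$$

*Proof.* Solve the relaxation once. Suppose that $n$ vertices are still uncolored. If $n$ is below an absolute constant, give them distinct new colors. Otherwise, work in the subhypergraph they induce. Run the procedure of Proposition 1 on every cap, and the procedure of Proposition 2, each $N^2$ times. Give a new color to the largest stable set found, or to a single vertex if all these sets are empty.

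By Theorem 1, one of the procedures has expected output size $\mu=\Omega(s/c)$, with $\mu\ge1$. Its output never exceeds $n$, so one run reaches $\mu/2$ with probability at least $\mu/(2n)\ge1/(2N)$. All $N^2$ runs fall short with probability at most $e^{-N/2}$, and there are at most $N$ rounds.

If no round falls short, $O(n^{1/L}\sqrt{\ln n})$ colors suffice to halve $n$. Summing over the successive halvings gives the bound, and $1/6.01<0.1664$. □

## Concluding remarks

Theorem 2 also bounds the gap of the relaxation: a hypergraph of dimension at most 3 for which (1) is feasible has chromatic number $O(N^{0.1664})$. For $Q=3$ and $k=2$, it improves on the $\tilde O(\Delta^{1/8})$ bound of [16] as soon as $\Delta\ge N^{4/3}$. We claim no improvement for small degrees or for other values of $Q$ and $k$. The result is asymptotic, with very large constants, and we have not tested the procedure on frequency assignment data.

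We do not expect the exponent to be optimal. The proof uses only one vertex of each hyperedge as an apex, and it bounds the error term $X$ by the Cauchy–Schwarz inequality alone. Treating the three vertices together, or using a stronger relaxation, may lower it further.
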